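\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\def\R{\mathbb{R}}
\def\Pb{\mathbb{P}}
\def\Eb{\mathbb{E}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\I{\mathcal{I}}
\def\K{\mathcal{K}}
\def\Lc{\mathcal{L}}
\def\M{\mathcal{M}}
\def\e{\varepsilon}
\def\div{\mathrm{div}}
\def\UOT{\mathrm{UOT}}
\def\Fi{\mathrm{Fi}}
\def\Act{\mathrm{Act}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A Brownian gas on the extended space]{Hellinger--Kantorovich gradient flows from a Brownian gas on the extended space}
\author{Claude}
\date{Autonomous unpublished manuscript}
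\subjclass[2020]{49Q22, 60F10, 60K35, 35K57, 82C22}
\keywords{unbalanced optimal transport, entropic regularisation, large deviations, gradient flows}

\begin{document}

\begin{abstract}
We derive a family of Hellinger--Kantorovich gradient structures, both the geometry and the entropy, from a reversible particle system. The particles diffuse independently on the extended space of unbalanced optimal transport and are mixed by local collisions which conserve mass. In every dimension we prove a full large deviation principle for the path of the mass distribution. The rate function is the energy-dissipation functional of a nonlinear reaction-diffusion equation. Its entropy is determined by the radial confinement of the particles, while its geometry is always Hellinger--Kantorovich. For the Boltzmann entropy this identifies the dynamic extended space regularisation of Buze and Duong, for every $\e>0$, as the Schr\"odinger problem of a reversible system. We also prove a short time expansion of the rate function. It recovers the minimising movement scheme, and it shows that the faster convergence conjectured for this regularisation does not hold in general.
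\end{abstract}

\maketitle

\section{Introduction}

Let $X=(\R/\ell\mathbb Z)^d$ be a flat torus and let $\mu_0,\mu_1\in\M(X)$ be finite nonnegative measures. In dynamic form, the \emph{unbalanced} optimal transport problem of \cite{CPSV18,KMV16,LMS18} reads
\begin{equation}\label{UOT}
\UOT(\mu_0,\mu_1)=\inf\Big\{\int_0^1\!\!\int_X(|v|^2+r^2)\,d\rho_t\,dt\ \Big|\ \partial_t\rho+\div(\rho v)=\rho r,\ \ \rho|_{t=i}=\mu_i\Big\}.
\end{equation}
Its square root is the Hellinger--Kantorovich, or Wasserstein--Fisher--Rao, distance.

Buze and Duong \cite[Section 5]{BD23} compare two entropic regularisations, $\UOT^{\rm D}_{X,\e}$ and $\UOT^{\rm D}_{Y,\e}$. Both keep the action in \eqref{UOT}, and they replace the constraint by, respectively,
\begin{align}
\partial_t\rho+\div(\rho v)&=\rho r+\tfrac\e2\Delta\rho,\label{CE-X}\\
\partial_t\rho+\div(\rho v)&=\rho r+\tfrac\e2\big(\Delta\rho-\rho(\log\rho+1)\big).\label{CE-Y}
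\end{align}
They arrive at \eqref{CE-Y} through a formal cancellation. The subscript refers to the \emph{extended space} $Y=X\times\R_+$ of positions and masses, but the connection with $Y$ is only an analogy, and they leave it open whether it can be made precise. They also conjecture that $\UOT^{\rm D}_{Y,\e}$ approaches $\UOT$ faster than $\UOT^{\rm D}_{X,\e}$ does.

In the balanced case the entropic regularisation has a well understood origin. It is the large deviation cost of a gas of independent Brownian particles \cite{DG87,L14}. The same gas explains why the heat equation is the Wasserstein gradient flow of the entropy, since the entropy governs its static fluctuations and the metric its dynamic ones \cite{ADPZ11,MPR14}. The obvious unbalanced analogue is to let particles be born and die, but this gives a different geometry. Births and deaths are jumps, and the resulting Hamiltonians are exponential rather than quadratic \cite{JLV93,BL21}.

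In this paper we obtain the unbalanced counterpart of this picture by placing the Brownian gas on the extended space. Each particle has a position $x$ and a mass $s$. It diffuses with respect to the cone metric $s|dx|^2+s^{-1}ds^2$, and its mass is confined so as to have a given equilibrium distribution. Nearby particles repeatedly pool their mass and divide it again at random. If $\gamma$ is the limiting distribution of masses, we set
\begin{equation}\label{F-def}
F^*(z):=\int(e^{zs}-1)\,d\gamma(s),\qquad F(\rho):=\sup_{z\in\R}\big\{z\rho-F^*(z)\big\},\qquad \F(\rho):=\int_XF(\rho)\,dx .
\end{equation}
We prove that, with a number of particles of order $N$, the mass distribution follows a path $(\rho_t)_{t\in[0,T]}$ with probability of exponential order $e^{-N\I(\rho)}$, where
\begin{equation}\label{I-intro}
\I(\rho)=\frac{\F(\rho_0)+\F(\rho_T)}2+\frac14\Act(\rho)+\frac14\int_0^T\!\!\int_X\big(|\nabla F'(\rho)|^2+F'(\rho)^2\big)\rho\,dx\,dt .
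\end{equation}
Here $\Act$ is the action in \eqref{UOT}, \emph{whatever the choice of $\gamma$}. The typical paths solve
\begin{equation}\label{GF}
\partial_t\rho=\div\big(\rho\nabla F'(\rho)\big)-\rho F'(\rho),
\end{equation}
which is the Hellinger--Kantorovich gradient flow of $\F$. Neither nonlinearity in \eqref{GF} is written into the dynamics. Both are produced by local equilibrium, and so is the logarithm in \eqref{CE-Y}, which corresponds to $\gamma=e^{-1}\delta_1$.

\subsection*{Outline of the paper and its contributions}
Section~\ref{sec:UOT} recalls what we need about \eqref{UOT} and studies the functional $\I$. Section~\ref{sec:gas} introduces the gas and proves our main result, Theorem~\ref{thm:main}, a large deviation principle with matching bounds for all paths. In Section~\ref{sec:dyn} we deduce that $\UOT^{\rm D}_{Y,\e}$ is a Schr\"odinger problem (Corollary~\ref{cor:Sch}) and prove the short time expansion (Theorem~\ref{thm:JKO}). We then compare the two regularisations. The conjectured gain in the order of convergence fails. What does distinguish \eqref{CE-Y} from \eqref{CE-X} is that it is compatible with detailed balance. An estimate on conditioned Poisson processes is proved in Appendix~\ref{app}.

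\subsection*{Comment on the scope of the results}
The masses of the particles lie in a compact subinterval of $(0,\infty)$. The number of particles in a collision tends to infinity, although it may do so arbitrarily slowly, and collisions are suppressed in extremely crowded cells. We do not treat binary collisions.

\section{Unbalanced optimal transport and entropy functionals}\label{sec:UOT}

We give $\M(X)$ the weak topology and identify absolutely continuous measures with their densities. We write $\langle\phi,\mu\rangle=\int\phi\,d\mu$, $P_t=e^{t\Delta}$ and $\Fi(\rho)=4\int_X|\nabla\sqrt\rho|^2dx$. Evolution equations are tested against $C^\infty([0,T]\times X)$, including the boundary terms at $t=0,T$. For a continuous curve $(\mu_t)_{t\in[0,T]}$ we set
\begin{equation}\label{Act}
\Act(\mu):=\inf\Big\{\int_0^T\!\!\int_X(|w|^2+u^2)\,d\mu_t\,dt\ \Big|\ \partial_t\mu+\div(\mu w)=\mu u\Big\}.
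\end{equation}

\subsection{Extended space formulation}
Let $\mathsf d$ be the distance on $X$ and $\mathsf c:=\cos(\min\{\mathsf d,\pi\}/2)$. The following known result is used only in Section~\ref{sec:dyn}.

\begin{theorem}[\protect{\cite[Theorems 6.3, 7.15, 7.20, 8.18]{LMS18}, and \cite{GGV21} for manifolds}]\label{thm:LMS}
The distance $\sqrt{\UOT}$ metrises weak convergence. If $\mu_0,\mu_1$ have full support, there are Borel sets $A_i$ of full $\mu_i$-measure, Borel functions $s_i\colon A_i\to(0,\infty)$ and a plan $\vartheta\in\M(X\times X)$ with marginals $s_i^{-1}\mu_i$ such that $s_0s_1\mathsf c^2\le1$ on $A_0\times A_1$, with equality $\vartheta$-a.e., and
\[
\UOT(\mu_0,\mu_1)=4\int_{X\times X}\big(s_0+s_1-2\sqrt{s_0s_1}\,\mathsf c\big)\,d\vartheta .
\]
\end{theorem}

\begin{cor}\label{cor:geo}
If $\mu_0,\mu_1$ have full support, then \eqref{UOT} has a minimiser with bounded $r$.
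\end{cor}
\begin{proof}
The set $A_1$ is dense, so it contains a finite $1$-net of $X$. The inequality $s_0s_1\mathsf c^2\le1$ at the points of this net bounds $s_0$ from above, and likewise $s_1$. As $s_0s_1\ge1$ holds $\vartheta$-a.e., both are also bounded from below. Join $(x_0,s_0)$ to $(x_1,s_1)$ by a cone geodesic $(x(t),s(t))$. Then
\[
s(t)=(1-t)^2s_0+t^2s_1+2t(1-t)\sqrt{s_0s_1}\,\mathsf c,
\]
and the squared length of the geodesic is $4(s_0+s_1-2\sqrt{s_0s_1}\,\mathsf c)$. By Jensen's inequality $\mu_t=x(t)_\#(s(t)\vartheta)$ is a minimiser, with $r$ a conditional average of the bounded quantity $\dot s/s$.
\end{proof}

\subsection{The rate function}
Fix $0<a<b<\infty$ and a nonzero finite measure $\gamma$ on $[a,b]$ with $\gamma(\{a,b\})=0$. Define $F\ge0$ and $\F$ by \eqref{F-def}, with $\F(\mu)=+\infty$ if $\mu$ has a singular part. The pressure and the reaction term are
\[
p(\rho):=\int e^{F'(\rho)s}d\gamma(s),\qquad f(\rho):=\rho F'(\rho),\qquad p(0)=f(0)=0 .
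\]
Since $a(F^*)'\le(F^*)''\le b(F^*)'$, we have
\begin{equation}\label{thermo}
p'(\rho)=\rho F''(\rho)\in[1/b,1/a],\qquad |F'(\rho)|\le C(1+|\log\rho|),\qquad p+F-f=\text{const}.
\end{equation}
In particular $|f|\le C(1+F)$, and $\F(\rho)<\infty$ if and only if $\rho\log\rho\in L^1(X)$.

Let $\A$ be the set of continuous curves $[0,T]\to\M(X)$ which have a density $\rho_t$ for a.e.\ $t$ and satisfy $\int_0^T\Fi(\rho_t)dt<\infty$. We take $\A$ as the class of admissible curves for \eqref{CE-X}, \eqref{CE-Y} and
\begin{equation}\label{CE}
\partial_t\rho+\div(\rho v)=\rho r+\Delta p(\rho)-f(\rho).
\end{equation}
We define $\I:=+\infty$ outside $\A$ and, for $\rho\in\A$,
\begin{equation}\label{I-def}
\I(\rho):=\F(\rho_0)+\frac14\inf\Big\{\int_0^T\!\!\int_X(|v|^2+r^2)\rho\,dx\,dt\ \Big|\ (\rho,v,r)\text{ solves \eqref{CE}}\Big\}.
\end{equation}

\subsubsection{Dual formulation}
For $\chi\in C^\infty(X)$ and $\phi\in C^\infty([0,T]\times X)$ let
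\begin{align*}
G_{\chi,\phi}(\rho):={}&\langle\chi,\rho_0\rangle-\int_XF^*(\chi)dx+\langle\phi_T,\rho_T\rangle-\langle\phi_0,\rho_0\rangle\\
&-\int_0^T\!\!\int_X\Big(\rho\big(\partial_t\phi+|\nabla\phi|^2+\phi^2\big)+p(\rho)\Delta\phi-f(\rho)\phi\Big)dx\,dt .
\end{align*}
Legendre duality for $\F$ and the Riesz theorem in $L^2(\rho\,dx\,dt)$ give
\begin{equation}\label{I-dual}
\I(\rho)=\sup_{\chi,\phi}G_{\chi,\phi}(\rho)\qquad\text{for }\rho\in\A .
\end{equation}

\subsubsection{Energy-dissipation formulation}
Write $\nabla F'(\rho):=\nabla p(\rho)/\rho$ and
\[
|\partial\F|^2(\rho):=\int_X\big(|\nabla F'(\rho)|^2+F'(\rho)^2\big)\rho\,dx .
\]
By \eqref{thermo} and the Gagliardo--Nirenberg inequality for $\sqrt\rho$, on sets of bounded mass we have
\begin{equation}\label{GN}
\int_X\rho^{1+2/d}dx+|\partial\F|^2(\rho)\le C\big(1+\Fi(\rho)\big).
\end{equation}

\begin{lemma}\label{lem:chain}
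Let $\rho\in\A$ and $\F(\rho_0)<\infty$. If $\partial_t\rho+\div(\rho w)=\rho u$ with $w,u\in L^2(\rho\,dx\,dt)$, then for every $t$
\begin{equation}\label{chain}
\F(\rho_t)-\F(\rho_0)=\int_0^t\!\!\int_X\big(w\cdot\nabla F'(\rho)+uF'(\rho)\big)\rho\,dx\,dt' .
\end{equation}
Formula \eqref{I-intro} holds on $\A$. If $\I(\rho)<\infty$, there are smooth positive curves $\rho^n$ converging to $\rho$ in $C([0,T];\M(X))$ with $\limsup_n\I(\rho^n)\le\I(\rho)$.
\end{lemma}
\begin{proof}
Set $\rho^\delta:=P_\delta\rho+\delta$ and, for $g\in L^2(\rho\,dx\,dt)$, set $g^\delta:=P_\delta(\rho g)/\rho^\delta$. By Jensen's inequality $\|g^\delta\sqrt{\rho^\delta}\|_{L^2}\le\|g\sqrt\rho\|_{L^2}$. Moreover $g^\delta\sqrt{\rho^\delta}\to g\sqrt\rho$ a.e.\ on $\{\rho>0\}$ as $\delta\to0$. Together these give convergence in $L^2([0,T]\times X)$. We apply this to $w$, $u$ and $\nabla\rho/\rho$. Since $p'$ is bounded and continuous on $(0,\infty)$, and since $\rho^\delta\to\rho$ in $L^{1+2/d}$ by \eqref{GN}, we obtain
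\begin{equation}\label{L2conv}
\sqrt{\rho^\delta}\,\big(w^\delta,u^\delta,\nabla F'(\rho^\delta),F'(\rho^\delta)\big)\to\sqrt\rho\,\big(w,u,\nabla F'(\rho),F'(\rho)\big)\quad\text{in }L^2 .
\end{equation}
Also $\F(\rho_t^\delta)\to\F(\rho_t)$ for every $t$, by lower semicontinuity and $\F(\rho^\delta_t)\le\F(\rho_t+\delta)$. The triple $(\rho^\delta,w^\delta,u^\delta)$ solves the continuity equation, and $\rho^\delta$ is bounded below, smooth in $x$ and $H^1$ in $t$. It therefore satisfies \eqref{chain}, and we pass to the limit.

By \eqref{GN}, the substitution $(v,r)=(w+\nabla F'(\rho),u+F'(\rho))$ is a bijection between the square integrable competitors in \eqref{Act} and in \eqref{I-def}. Expanding the squares and using \eqref{chain} gives \eqref{I-intro}. Then \eqref{L2conv} yields $\limsup_\delta\I(\rho^\delta)\le\I(\rho)$. Finally, for fixed $\delta$ we extend $\rho^\delta$ constantly outside $[0,T]$, extend $\rho^\delta w^\delta$ and $\rho^\delta u^\delta$ by zero, and mollify all three in time. The density converges in $C([0,T];C^1(X))$ and the other two converge in $L^2$, so the terms in \eqref{I-intro} pass to the limit.
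\end{proof}

The next lemma is an instance of the relative entropy method.

\begin{lemma}\label{lem:unique}
Let $\phi$ be smooth. Suppose that a smooth positive curve $\rho$ and a curve $\sigma\in\A$ both solve \eqref{CE} with $(v,r)=(2\nabla\phi,2\phi)$, and that $\sigma_0=\rho_0$. Then $\sigma=\rho$.
\end{lemma}
\begin{proof}
Write $F(\sigma|\rho):=F(\sigma)-F(\rho)-F'(\rho)(\sigma-\rho)$, and define $p(\sigma|\rho)$ in the same way. Let $q:=2\phi-F'(\rho)$ and $y:=F'(\sigma)-F'(\rho)$. Then $\rho$ solves the continuity equation with $(w,u)=(\nabla q,q)$, and $\sigma$ solves it with $(w,u)=(\nabla(q-y),q-y)$. We use \eqref{chain}, and the equation for $\sigma$ tested against $F'(\rho)$, to find
\begin{align*}
\frac d{dt}\int_XF(\sigma|\rho)&=\int_X\sigma\big(\nabla y\cdot\nabla(q-y)+y(q-y)\big)-\int_XF''(\rho)(\sigma-\rho)\,\partial_t\rho\\
&=-\int_X\sigma\big(|\nabla y|^2+y^2\big)+\int_X\Big(p(\sigma|\rho)(q-\Delta q)+F(\sigma|\rho)\,q\Big).
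\end{align*}
The second line follows from an integration by parts and \eqref{thermo}. The values of $\rho$ lie in a compact subset of $(0,\infty)$, and $p$ is Lipschitz on $[0,\infty)$ and smooth on $(0,\infty)$. Hence
\[
|p(\sigma|\rho)|\le C\min\{|\sigma-\rho|^2,|\sigma-\rho|\}\le CF(\sigma|\rho),
\]
and Gronwall's lemma concludes the proof.
\end{proof}

\section{The Brownian gas on the extended space}\label{sec:gas}

\subsection{The model and the main result}
For each $N$ let $\gamma_N$ be a smooth positive function on $[a,b]$. A configuration $\omega$ is a finite unordered collection of particles $(x_i,s_i)\in X\times[a,b]$. Let $\pi$ be the law of the Poisson process with intensity $N\gamma_N(s)\,dx\,ds$. We divide $X$ into dyadic cubes $Q$ of side $h$, called \emph{cells}, and write
\[
K:=Nh^d,\qquad M_Q:=\sum_{x_i\in Q}s_i .
\]
The process $(\omega_t)$ starts from $\pi$ and evolves by two mechanisms.
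\begin{itemize}
\item \emph{Free motion.} The particles move independently, with reflection at $s=a,b$ and generator
\[
\mathsf A:=\frac1s\Delta_x+\frac1{\gamma_N}\partial_s\big(s\gamma_N\partial_s\big).
\]
\item \emph{Collisions.} Each cell has a Poisson clock of rate $\lambda$. When it rings and $M_Q\le1/h$, the content of the cell is replaced by a sample from $\pi$ conditioned to have the same total mass $M_Q$. The number of particles may change.
\end{itemize}
Let $\Pi_Q$ be the conditional expectation under $\pi$ given $M_Q$ and the particles outside $Q$. The generator is
\[
\Lc=\sum_i\mathsf A_i+\lambda\sum_Q\one_{\{M_Q\le1/h\}}(\Pi_Q-\mathrm{Id}).
\]
Both parts are symmetric in $L^2(\pi)$, so the process is stationary and reversible.

The parameters $h$ and $\lambda$ depend on $N$. We assume that $\gamma_N\,ds\to\gamma$ weakly and that, for some sequence $k=k_N\to\infty$,
\begin{equation}\label{scales}
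\|(\log\gamma_N)'\|_\infty\le k,\qquad k^6/K\to0,\qquad kK/\lambda\to0,\qquad\lambda h\to0 .
\end{equation}
One possible choice is $k=\log N$, $K\asymp(\log N)^7$ and $\lambda=K^2$. If $\gamma_N$ does not depend on $N$, then \eqref{scales} amounts to $1\ll K\ll\lambda\ll1/h$. We observe the homogeneous marginal of the empirical measure,
\[
\mu^N_t:=\frac1N\sum_is_i(t)\,\delta_{x_i(t)} .
\]

\begin{theorem}\label{thm:main}
For every $d\ge1$ and $T>0$, the paths $\mu^N$ satisfy the large deviation principle in the Skorokhod space $D([0,T];\M(X))$ with speed $N$ and rate function $\I$. That is, $\I$ has compact sublevel sets, and for open sets $O$ and closed sets $C$,
\[
\liminf_{N\to\infty}\frac1N\log\Pb(\mu^N\in O)\ge-\inf_O\I,\qquad
\limsup_{N\to\infty}\frac1N\log\Pb(\mu^N\in C)\le-\inf_C\I .
\]
\end{theorem}

\begin{remark}[Examples]\label{rem:ex}
For $\gamma_N(s)=s^{(d-1)/2}$ the operator $\mathsf A$ is the Laplace--Beltrami operator of the cone metric, so the free motion is reflected Brownian motion on a truncated cone. Every measure $\gamma$ as in Section~\ref{sec:UOT} can be reached, by letting smooth positive densities converge to it slowly enough. For $a<1<b$ and $\gamma=e^{-1}\delta_1$ we get
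\[
F(\rho)=\rho\log\rho+e^{-1},\qquad p(\rho)=\rho,\qquad f(\rho)=\rho(\log\rho+1).
\]
\end{remark}

\begin{remark}[Related models]
Baradat and Lavenant \cite{BL21} relate \eqref{CE-X} to entropy minimisation with respect to branching Brownian motion. Their growth penalty is the Legendre dual of a sum of exponentials. See \cite{CRT26} for transport by controlled branching diffusions and \cite{MFB26} for large deviations of interacting ones. Dello Schiavo and Sodini \cite{DSS25} construct the Brownian motion of the Hellinger--Kantorovich geometry, a measure-valued diffusion whose Dirichlet form has the same local structure as that of our free motion. We are not aware of an earlier derivation of a Hellinger--Kantorovich gradient structure from the hydrodynamic large deviations of a reversible system.
\end{remark}

\begin{remark}[Method]
We follow the scheme of one-block and two-block estimates and exponential tilting from \cite{GPV88,KOV89}, see also \cite{KL99}. The energy condition in $\A$ is imposed as in \cite{QRV99}. Two features are specific to the cone. The radial drift is not bounded uniformly in $N$, but it is a divergence, and this allows us to cut it off. Also, the lower bound for rough paths is in general a difficult problem for nonlinear diffusions \cite{FG23}. Here it follows from Lemma~\ref{lem:chain}, because the mobility is linear for every $\gamma$ and $p$ is bi-Lipschitz.
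\end{remark}

\subsection{Exponential estimates}
We call random variables $W_N$ \emph{negligible} if, for every $\eta>0$,
\[
\limsup_{N\to\infty}\frac1N\log\Pb(|W_N|>\eta)=-\infty .
\]
If they also depend on parameters $\delta$ or $R$, we only require the left-hand side to tend to $-\infty$ when we take $\limsup_{\delta\to0}$ and then let $R\to\infty$.

Let $\rho^N$ be the function equal to $\rho_Q:=M_Q/K$ on each cell $Q$. Let $\nu^N:=N^{-1}\sum_i\delta_{x_i}$, and let $\Xi^N$ be $N^{-1}$ times the number of particles whose mass is within $1/k$ of $\{a,b\}$. We will often use that the number of cells is $\ell^dN/K=o(N)$.

\begin{lemma}\label{lem:static}
For every $\theta>0$ we have $\Eb\exp\big(\theta N\int_0^T\mu_t^N(X)dt\big)\le e^{C_\theta N}$. The variables $\int_0^T\Xi^Ndt$ and $\int_0^T\!\int_X\rho^N\one_{\{\rho^N\ge R\}}dx\,dt$ are negligible.
\end{lemma}
\begin{proof}
By Jensen's inequality and stationarity, $\Eb\exp\int_0^TV(\omega_t)dt\le\Eb_\pi e^{TV}$. So it suffices to bound exponential moments of every order under $\pi$. For the first two claims we use
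\begin{equation}\label{Poisson}
\log\Eb_\pi e^{\sum_ig(x_i,s_i)}=N\iint(e^g-1)\gamma_N\,ds\,dx ,
\end{equation}
noting that the $\gamma_N$-measure of the boundary layer tends to zero because $\gamma(\{a,b\})=0$. For the last claim, $M_Q\one_{\{M_Q\ge RK\}}\le2(M_Q-RK/2)_+$, and for $R$ large depending on $\theta$,
\[
\Eb_\pi e^{\theta(M_Q-RK/2)_+}\le1+e^{K(C_\theta-\theta R/2)}\le2 .
\]
The cells are independent, so the product over all of them is $e^{o(N)}$.
\end{proof}

The Dirichlet form of $\Lc$ is $\D=\D_x+\D_s+\D_c$, where
\begin{gather*}
\D_x(u)=\Eb_\pi\sum_i\frac{|\nabla_{x_i}u|^2}{s_i},\qquad \D_s(u)=\Eb_\pi\sum_is_i(\partial_{s_i}u)^2,\\
\D_c(u)=\lambda\sum_Q\Eb_\pi\big[\one_{\{M_Q\le1/h\}}(u-\Pi_Qu)^2\big].
\end{gather*}
We use the Feynman--Kac inequality (see \cite[Appendix 1, Section 7]{KL99}). If $\Eb_\pi[V_tu^2]\le\D(u)+\Lambda\,\Eb_\pi[u^2]$ for all $t$ and $u$, then
\begin{equation}\label{FK}
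\Eb\exp\int_0^TV_t(\omega_t)\,dt\le e^{\Lambda T}.
\end{equation}
Our potentials are bounded on configurations with at most $n$ particles, for each $n$. This is enough, since we may kill the process when it leaves this set and let $n\to\infty$.

Consider radial vector fields $g=(g_i(t,\omega))_i$ which are compatible with relabelling, smooth in the masses and satisfy $g_i=0$ when $s_i\in\{a,b\}$. Their divergence is
\[
S[g]:=\sum_i\frac1{\gamma_N(s_i)}\partial_{s_i}\big(s_i\gamma_N(s_i)g_i\big).
\]

\begin{lemma}\label{lem:div}
If $N^{-1}\int_0^T\sum_is_ig_i^2\,dt$ is negligible, then so is $N^{-1}\int_0^TS[g]\,dt$. For every smooth vector field $V\colon[0,T]\times X\to\R^d$,
\begin{equation}\label{energy}
\Eb\exp\Big(N\int_0^T\big(\langle\div V,\nu^N_t\rangle-\langle|V|^2,\mu^N_t\rangle\big)dt\Big)\le1 .
\end{equation}
\end{lemma}
\begin{proof}
For $\theta\in\R$, integration by parts gives
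\[
\Eb_\pi\big[\theta S[g]u^2\big]=-2\theta\,\Eb_\pi\Big[u\sum_is_ig_i\partial_{s_i}u\Big]\le\D_s(u)+\theta^2\,\Eb_\pi\Big[u^2\sum_is_ig_i^2\Big].
\]
By \eqref{FK} and Chebyshev's inequality, for all $\theta>0$,
\[
\Pb\Big(\Big|\int_0^TS[g]dt\Big|>\eta N\Big)\le2e^{-N(\theta\eta-1)}+\Pb\Big(\theta^2\int_0^T\sum_is_ig_i^2dt>N\Big).
\]
This proves the first claim. The same integration by parts in the positions gives \eqref{energy}.
\end{proof}

\subsection{Local equilibrium}
For small $w>0$ let $\xi_w\colon[a,b]\to[0,1]$ be a smooth function which vanishes at $a$ and $b$, equals $1$ on $[a+w,b-w]$ and satisfies $|\xi_w'|\le2/w$. Let $\zeta=\zeta_R\colon[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[1/R,R]$ and supported in $[1/(2R),2R]$. Put
\[
\beta_N:=\frac{(s\gamma_N\xi_{1/k})'}{\gamma_N},\qquad\text{so that }|\beta_N|\le Ck .
\]
In the next two lemmas $(\beta,\bar\beta)$ stands for either $(1,p)$ or $(\beta_N,-f)$, and $B_Q:=\sum_{x_i\in Q}\beta(s_i)$. The first lemma, proved in Appendix~\ref{app}, is the source of the two nonlinearities.

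\begin{lemma}\label{lem:ens}
For every compact $J\subset(0,\infty)$ we have $\Pi_Q\big|B_Q-K\bar\beta(\rho_Q)\big|=o(K)$, uniformly on $\{\rho_Q\in J\}$ up to a $\pi$-null set.
\end{lemma}

\begin{lemma}[One-block estimate]\label{lem:one}
Let $V_Q:=\zeta(\rho_Q)|B_Q-K\bar\beta(\rho_Q)|$. For each fixed $R$, the variable $N^{-1}\int_0^T\sum_QV_Q\,dt$ is negligible.
\end{lemma}
\begin{proof}
A cell holds at most $M_Q/a$ particles, and $2RK\le1/h$ for large $N$. Hence $V_Q\le C_RkK\one_{\{M_Q\le1/h\}}$. By Lemma~\ref{lem:ens},
\begin{align*}
\sum_Q\Eb_\pi[V_Qu^2]&\le2\sum_Q\Eb_\pi\big[(\Pi_QV_Q)(\Pi_Qu)^2\big]+2\sum_Q\Eb_\pi\big[V_Q(u-\Pi_Qu)^2\big]\\
&\le o(N)\,\Eb_\pi[u^2]+\frac{2C_RkK}\lambda\D_c(u).
\end{align*}
Since $kK/\lambda\to0$, inequality \eqref{FK} gives $\Eb\exp\big(\theta\int_0^T\sum_QV_Qdt\big)\le e^{o(N)}$ for every $\theta>0$.
\end{proof}

We also divide $X$ into dyadic \emph{boxes} of side $\delta$, independent of $N$. For $\mu\in\M(X)$, let $[\mu]_\delta$ be the function which is constant on each box and gives it the same mass as $\mu$.

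\begin{lemma}[Two-block estimate]\label{lem:two}
The variable $\int_0^T\|\rho^N-[\mu^N]_\delta\|_{L^1(X)}dt$ is negligible.
\end{lemma}
\begin{proof}
Label the particles at random. Let $\G$ be generated by their number, their masses and the boxes in which they lie. Given $\G$, the positions are independent and uniform in these boxes. We have
\[
V:=N\|\rho^N-[\mu^N]_\delta\|_{L^1}=\max_\iota\sum_is_i\big(\iota(x_i)-\Eb_\pi[\iota(x_i)\mid\G]\big),
\]
where $\iota$ ranges over the $e^{o(N)}$ functions $X\to\{-1,1\}$ that are constant on cells. Hoeffding's lemma gives
\[
\log\Eb_\pi[e^{\theta V}\mid\G]\le o(N)+\tfrac12\theta^2bN\mu^N(X).
\]
The uniform probability measure on an interval of length $\delta$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(u^2)\le\delta^2\int|u'|^2$. By tensorisation, $\Eb_\pi\mathrm{Ent}(u^2\mid\G)\le b\delta^2\D_x(u)$. The entropy inequality, applied conditionally on $\G$ with $\theta=b\delta$, now yields
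\[
\Eb_\pi\Big[\Big(\frac V\delta-\frac{b^2}2N\mu^N(X)\Big)u^2\Big]\le\D_x(u)+\frac{o(N)}{\delta^2}\Eb_\pi[u^2].
\]
By \eqref{FK}, for every $L>0$ we have $N^{-1}\int_0^TVdt\le\delta\big(L+\frac{b^2}2\int_0^T\mu^N_t(X)dt\big)$ outside an event of probability $e^{-LN+o(N)}$. Lemma~\ref{lem:static} concludes the proof.
\end{proof}

\begin{prop}\label{prop:repl}
Let $\phi\in C^\infty([0,T]\times X)$ and $g^\phi_i:=\xi_h(s_i)\phi_t(x_i)$. The following are negligible:
\[
\int_0^T\Big(\langle\phi,\nu^N\rangle-\int_X\phi\,(\zeta p)([\mu^N]_\delta)\,dx\Big)dt,\qquad
\int_0^T\Big(\frac{S[g^\phi]}N+\int_X\phi\,(\zeta f)([\mu^N]_\delta)\,dx\Big)dt .
\]
\end{prop}
\begin{proof}
Let $x_Q$ be the centre of $Q$, and set $\tilde g_i:=\xi_{1/k}(s_i)\zeta(\rho_Q)\phi_t(x_Q)$ for $x_i\in Q$. For large $N$ we have $h\le1/k$, so
\[
\frac1N\sum_is_i(g^\phi_i-\tilde g_i)^2\le C\Big(h^2\mu^N(X)+\Xi^N+\frac1R+\int_X\rho^N\one_{\{\rho^N\ge R\}}dx\Big).
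\]
By Lemmas~\ref{lem:static} and~\ref{lem:div} we may replace $S[g^\phi]$ by
\[
S[\tilde g]=\sum_Q\phi_t(x_Q)\Big(\zeta(\rho_Q)\sum_{x_i\in Q}\beta_N(s_i)+\frac{\zeta'(\rho_Q)}K\sum_{x_i\in Q}s_i\xi_{1/k}(s_i)\Big).
\]
The terms containing $\zeta'$ are at most $C_R$ each, so their sum is $o(N)$. By Lemma~\ref{lem:one} we may therefore replace $S[\tilde g]/N$ by $-\int_X\phi\,(\zeta f)(\rho^N)dx$. The function $\zeta f$ is Lipschitz, so Lemma~\ref{lem:two} lets us replace $\rho^N$ by $[\mu^N]_\delta$. This proves the second claim.

For the first claim, $\nu^N\le\mu^N/a$ and Lemma~\ref{lem:static} allow us to replace $\langle\phi,\nu^N\rangle$ by $\sum_Q\phi_t(x_Q)\zeta(\rho_Q)\nu^N(Q)$. We then apply Lemmas~\ref{lem:one} and~\ref{lem:two} in the same way.
\end{proof}

\subsection{Exponential martingales and tightness}
Let $\psi(s):=a+\int_a^s\xi_h$, so that $|\psi(s)-s|\le2h$ and $\psi'(a)=\psi'(b)=0$. For smooth $\phi$ put
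\[
\Phi_t(\omega):=\sum_i\psi(s_i)\phi_t(x_i)=N\langle\phi_t,\mu^N\rangle+O\big(hN\mu^N(X)\big).
\]
The contribution of a cell to $\Phi_t$ is $\phi_t(x_Q)M_Q+O(hM_Q)$. Hence a collision changes $\Phi_t$ by at most $ChM_Q\le C$. Setting $\Hc(\phi):=N^{-1}e^{-\Phi}(\partial_t+\Lc)e^\Phi$, we find
\begin{align}
\Hc(\phi)&=\frac1N\sum_i\Big(\psi\,\partial_t\phi+\frac\psi s\Delta\phi+\frac{\psi^2}s|\nabla\phi|^2+s\xi_h^2\phi^2\Big)(x_i,s_i)+\frac{S[g^\phi]}N+O\big(\lambda h\mu^N(X)\big)\label{H1}\\
&=\langle\partial_t\phi+|\nabla\phi|^2+\phi^2,\mu^N\rangle+\langle\Delta\phi,\nu^N\rangle+\frac{S[g^\phi]}N+O\big(\lambda h\mu^N(X)+\Xi^N\big).\label{H2}
\end{align}
The quadratic part of \eqref{H2} does not involve $\gamma_N$. This is why the geometry is the same for all $\gamma$.

Since $\Phi$ satisfies the Neumann condition, It\^o's formula shows that
\[
Z^\phi_t:=\exp\Big(\Phi_t(\omega_t)-\Phi_0(\omega_0)-N\int_0^t\Hc(\phi)\,dt'\Big)
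\]
is a local martingale. For $\chi\in C^\infty(X)$ we define
\[
Z^{\chi,\phi}:=\frac{e^{N\langle\chi,\mu_0^N\rangle}}{\Eb\, e^{N\langle\chi,\mu_0^N\rangle}}\,Z^\phi_T .
\]

\begin{lemma}\label{lem:Z}
We have $\Eb Z^{\chi,\phi}=1$ and $\Eb(Z^{\chi,\phi})^2\le e^{CN}$.
\end{lemma}
\begin{proof}
By \eqref{H1}, the terms which are linear in $\phi$ cancel in $\Hc(8\phi)-8\Hc(\phi)$, and this difference is at most $C\mu^N(X)$. For every stopping time $\tau\le T$ we therefore have
\[
(Z^\phi_\tau)^4\le(Z^{8\phi}_\tau)^{1/2}\exp\Big(CN\int_0^T\mu^N_t(X)dt\Big).
\]
As $\Eb Z_\tau^{8\phi}\le1$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:static} give $\Eb(Z^\phi_\tau)^4\le e^{CN}$. So $Z^\phi$ is a true martingale. The second claim follows from \eqref{Poisson} and one more use of Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:tight}
For every $L>0$ there is a compact set $\K_L\subset C([0,T];\M(X))$ such that $\limsup_NN^{-1}\log\Pb(\mu^N\notin O)\le-L$ for every Skorokhod open set $O\supset\K_L$.
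\end{lemma}
\begin{proof}
Take $\phi$ independent of time and let $m_t:=\Phi(\omega_t)-\Phi(\omega_0)-\int_0^t\Lc\Phi\,dt'$. As in \eqref{H1}, for each $\theta\in\R$ we have $e^{-\theta\Phi}\Lc e^{\theta\Phi}-\theta\Lc\Phi\le C_\theta N\mu^N(X)$. Hence $\exp\big(\theta m_t-C_\theta N\int_0^t\mu^N(X)dt'\big)$ is a supermartingale. For $\theta>0$ and an interval $J=[t_0,t_0+\delta]$, the maximal inequality gives
\[
\Pb\Big(\sup_{t\in J}|m_t-m_{t_0}|>\eta N\Big)\le2e^{-N(\theta\eta-1)}+\Pb\Big(C_\theta\int_J\mu^N_t(X)dt>1\Big).
\]
For every $R$, the last integral is at most $R\ell^d\delta+\int_0^T\!\int_X\rho^N\one_{\{\rho^N\ge R\}}$. By Lemma~\ref{lem:static}, the modulus of continuity of $m/N$ at scale $\delta$ is thus negligible as $\delta\to0$.

By reversibility the same is true of the martingale $\hat m$ built from the time-reversed process. We use the forward-backward decomposition of \cite{LZ88}: away from the jump times,
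\[
2\big(\Phi(\omega_t)-\Phi(\omega_{t'})\big)=(m_t-m_{t'})-(\hat m_{T-t'}-\hat m_{T-t}).
\]
So the modulus of continuity of $\Phi(\omega_\cdot)/N$ is negligible too. The choice $\phi=1$, together with \eqref{Poisson} at time zero, shows that $R^{-1}\sup_t\mu^N_t(X)$ is negligible. It follows that the modulus of continuity of $\langle\phi,\mu^N_\cdot\rangle$ is negligible for every smooth $\phi$.

Let $(\phi_j)$ list a countable set of smooth functions which is dense in $C(X)$, each one infinitely often. Choose $R$ and $\delta_j$ so that each of the conditions
\[
\sup_t\mu_t(X)\le R,\qquad\sup_{|t-t'|\le\delta_j}|\langle\phi_j,\mu_t-\mu_{t'}\rangle|\le1/j
\]
fails for $\mu^N$ with exponential rate at least $L$. Let $\K_L$ be the set of paths satisfying all of them. By the Arzel\`a--Ascoli argument $\K_L$ is compact, and any sequence whose $n$th term satisfies the first $n$ conditions has a subsequence converging uniformly to an element of $\K_L$. Hence finitely many of the conditions already imply $\mu\in O$.
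\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\sigma$ be a continuous path. We say that $W_N\to w$ \emph{near} $\sigma$ if for all $\eta,L>0$ there is a neighbourhood $O$ of $\sigma$ with
\[
\limsup_{N\to\infty}\frac1N\log\Pb\big(\mu^N\in O,\ |W_N-w|>\eta\big)\le-L .
\]
Suppose that $\sigma_t$ has a density for a.e.\ $t$ and that $f(\sigma)\in L^1([0,T]\times X)$. Then $\sigma_t$ does not charge the boundaries of the boxes, so $\mu\mapsto\iint\phi\,(\zeta f)([\mu]_\delta)$ is continuous at $\sigma$. Its value at $\sigma$ tends to $\iint\phi f(\sigma)$ as $\delta\to0$ and then $R\to\infty$. The same holds for $p$. By Proposition~\ref{prop:repl}, Lemma~\ref{lem:static}, \eqref{Poisson} and \eqref{H2}, we conclude that near $\sigma$
\begin{equation}\label{near}
\int_0^T\langle\phi,\nu^N_t\rangle dt\to\int_0^T\!\!\int_X\phi\,p(\sigma)\,dx\,dt,\qquad\frac1N\log Z^{\chi,\phi}\to G_{\chi,\phi}(\sigma).
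\end{equation}

\subsubsection{Upper bound}
Define the local rate
\[
I_{\rm loc}(\sigma):=-\inf_{O\ni\sigma}\limsup_{N\to\infty}\frac1N\log\Pb(\mu^N\in O),
\]
with the infimum over open sets. If $\Eb e^{NW_N}\le e^{o(N)}$ and $W_N\to w$ near $\sigma$, then Chebyshev's inequality gives $I_{\rm loc}(\sigma)\ge w$. Let $\sigma$ be continuous with $I_{\rm loc}(\sigma)<\infty$. We use this observation three times.

First, take $W_N=\langle\chi,\mu^N_t\rangle-\int_XF^*(\chi)dx$. Stationarity and \eqref{Poisson} give $\sup_t\F(\sigma_t)\le I_{\rm loc}(\sigma)$. So each $\sigma_t$ has a density, $f(\sigma)\in L^1$, and \eqref{near} is available.

Second, \eqref{energy} and \eqref{near} give
\[
\sup_V\int_0^T\!\!\int_X\big(p(\sigma)\,\div V-\sigma|V|^2\big)dx\,dt\le I_{\rm loc}(\sigma).
\]
By the Riesz theorem $\nabla p(\sigma)=\sigma w$ for some $w\in L^2(\sigma\,dx\,dt)$. Since $p^{-1}$ is $b$-Lipschitz, $\sigma$ is weakly differentiable in $x$ and $|\nabla\sigma|\le b\sigma|w|$. Therefore $\sigma\in\A$.

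Third, $W_N=N^{-1}\log Z^{\chi,\phi}$ and \eqref{I-dual} give $I_{\rm loc}(\sigma)\ge\I(\sigma)$.

Thus $I_{\rm loc}\ge\I$ on all continuous paths. For a closed set $C$ we cover $C\cap\K_L$ by finitely many neighbourhoods on which this bound nearly holds. Together with the complement of $C$ they cover $\K_L$. Applying Lemma~\ref{lem:tight} and letting $L\to\infty$ proves the upper bound.

\subsubsection{Lower bound}
By Lemma~\ref{lem:chain} it suffices to treat a small neighbourhood $O$ of a smooth positive curve $\rho$. Set $\chi:=F'(\rho_0)$, and let $\phi$ be the smooth solution of the elliptic equations
\[
2\big(\rho\phi-\div(\rho\nabla\phi)\big)=\partial_t\rho-\Delta p(\rho)+f(\rho),\qquad t\in[0,T].
\]
Then $\rho$ solves \eqref{CE} with $(v,r)=(2\nabla\phi,2\phi)$. By Lemma~\ref{lem:Z}, $\tilde\Pb:=Z^{\chi,\phi}\,\Pb$ is a probability measure, and for every event $E$
\begin{equation}\label{transfer}
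\tilde\Pb(E)\le e^{CN}\Pb(E)^{1/2}.
\end{equation}

We claim that every continuous $\sigma\ne\rho$ has a neighbourhood $O_\sigma$ with $\tilde\Pb(\mu^N\in O_\sigma)\to0$. If $\sigma\notin\A$, then $I_{\rm loc}(\sigma)=\infty$ and the claim follows from \eqref{transfer}. Let $\sigma\in\A$. If $(\chi,\phi)$ maximised $(\chi',\phi')\mapsto G_{\chi',\phi'}(\sigma)$, the first order conditions would say that $\sigma_0=(F^*)'(\chi)=\rho_0$ and that $\sigma$ solves \eqref{CE} with $(v,r)=(2\nabla\phi,2\phi)$. This contradicts Lemma~\ref{lem:unique}. So there is a pair with
\[
3\eta:=G_{\chi',\phi'}(\sigma)-G_{\chi,\phi}(\sigma)>0 .
\]
By \eqref{near} and \eqref{transfer} we can choose $O_\sigma$ so that $Z^{\chi,\phi}\le e^{-\eta N}Z^{\chi',\phi'}$ on $\{\mu^N\in O_\sigma\}$, up to an event of vanishing $\tilde\Pb$-probability. Since $\Eb Z^{\chi',\phi'}=1$, the claim follows.

Take $L$ large and cover $\K_L\setminus O$ by finitely many sets $O_\sigma$. Lemma~\ref{lem:tight} and \eqref{transfer} then show that $\tilde\Pb(\mu^N\in O)\to1$. Given $\eta>0$, we use \eqref{near} at $\rho$ and \eqref{transfer}, shrinking $O$ if necessary, to get
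\[
\tilde\Pb\big(\mu^N\in O,\ Z^{\chi,\phi}\le e^{N(G_{\chi,\phi}(\rho)+\eta)}\big)\to1 .
\]
As $G_{\chi,\phi}(\rho)\le\I(\rho)$, it follows that $\Pb(\mu^N\in O)\ge\frac12e^{-N(\I(\rho)+\eta)}$ for large $N$. This is the lower bound.

By Lemma~\ref{lem:tight}, $I_{\rm loc}\ge L$ outside $\K_L$. Together with the two bounds this shows that $\I=I_{\rm loc}$ on all paths. Hence $\I$ is lower semicontinuous and $\{\I<L\}\subset\K_L$, so its sublevel sets are compact. \qed

\begin{remark}
If $\rho$ is a smooth positive solution of \eqref{GF}, then $\phi=0$ above. In that case $\tilde\Pb$ is the law of the original dynamics started from the Poisson process with intensity $Ne^{sF'(\rho_0(x))}\gamma_N(s)\,dx\,ds$. The proof shows that $\mu^N\to\rho$ in probability, so \eqref{GF} is the hydrodynamic limit of the gas.
\end{remark}

\section{Consequences for the dynamic formulation}\label{sec:dyn}

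\subsection{The Schr\"odinger problem}
For $\F(\mu_0)<\infty$ define
\[
\mathcal C_T(\mu_0,\mu_1):=\inf\big\{\I(\rho)\mid\rho_0=\mu_0,\ \rho_T=\mu_1\big\}-\F(\mu_0).
\]

\begin{cor}\label{cor:Sch}
Let $\gamma=e^{-1}\delta_1$ and $\e>0$. The pair $(\mu_0^N,\mu^N_{\e/2})$ satisfies the large deviation principle with speed $N$ and rate function
\[
\F(\mu_0)+\frac1{2\e}\UOT^{\rm D}_{Y,\e}(\mu_0,\mu_1).
\]
Whenever this quantity is finite, the infimum defining $\UOT^{\rm D}_{Y,\e}$ is attained.
\end{cor}
\begin{proof}
Take $T=\e/2$, rescale time to $[0,1]$ and multiply $(v,r)$ by $T$. By Remark~\ref{rem:ex} this turns \eqref{CE} into \eqref{CE-Y}, and it gives $\UOT^{\rm D}_{Y,\e}=2\e\,\mathcal C_{\e/2}$. The claims follow from Theorem~\ref{thm:main}, the contraction principle and the compactness of the sublevel sets of $\I$.
\end{proof}

\subsection{Short time expansion}
For independent Brownian particles, the expansion of the rate function for short times gives the functional of the Wasserstein minimising movement scheme \cite{ADPZ11,DLR13,EMR15}. We now prove the unbalanced version, for every $\gamma$.

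\begin{theorem}\label{thm:JKO}
Let $\F(\mu_0)<\infty$. For all $\mu_1\in\M(X)$ and $T>0$,
\begin{equation}\label{JKO}
\mathcal C_T(\mu_0,\mu_1)-\frac{\UOT(\mu_0,\mu_1)}{4T}\ge\frac{\F(\mu_1)-\F(\mu_0)}2 .
\end{equation}
Suppose also that $\mu_0$ has full support. Then, as $T\to0$, the left-hand side converges to the right-hand side for every $\mu_1$ of full support. It also $\Gamma$-converges to it as a function of $\mu_1\in\M(X)$.
\end{theorem}

We regularise a geodesic by a time-dependent heat flow, an idea taken from \cite{EMR15,BM20,MTV23}. The abstract results of \cite{MTV23} assume geodesic semiconvexity of the entropy, which we do not use. Step~2 below replaces it.

\begin{proof}
Inequality \eqref{JKO} follows from \eqref{I-intro} and $\Act(\rho)\ge\UOT(\mu_0,\mu_1)/T$. The $\Gamma$-convergence follows from \eqref{JKO} and the pointwise limit, since $\F$ is lower semicontinuous and $\F(\mu_1+\eta)\to\F(\mu_1)$ as $\eta\downarrow0$. It remains to prove the upper limit when both measures have full support and finite entropy.

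\emph{Step 1: regularised geodesics.} Let $(\mu_t,v,r)$, $t\in[0,1]$, be the minimiser from Corollary~\ref{cor:geo}, with $|r|\le R$. Let $\eta>0$, let $\tau\ge0$ be Lipschitz with $\tau(0)=\tau(1)=0$, and set
\[
\rho_t:=P_{\eta+\tau(t)}\mu_t,\qquad(\bar v,u):=\rho_t^{-1}P_{\eta+\tau(t)}\big((v,r)\mu_t\big),\qquad w:=\bar v-\tau'\nabla\log\rho .
\]
Then $\partial_t\rho+\div(\rho w)=\rho u$ and $|u|\le R$. By Jensen's inequality the action of $(\bar v,u)$ is at most $\UOT(\mu_0,\mu_1)$. The functional $\B(\rho):=\int_X(\rho\log\rho-\rho+1)dx\ge0$ satisfies
\[
\frac d{dt}\B(\rho_t)=\int_X(w\cdot\nabla\rho+u\rho\log\rho)\,dx,\qquad\int_X\rho_t|\log\rho_t|\,dx\le\B(\rho_t)+C .
\]
Expanding $|\bar v|^2=|w+\tau'\nabla\log\rho|^2$ therefore gives
\begin{equation}\label{key}
\begin{split}
\Act(\rho)+\int_0^1\tau'^2\,\Fi(\rho_t)\,dt\le{}&\UOT(\mu_0,\mu_1)-2\int_0^1\tau'\frac d{dt}\B(\rho_t)\,dt\\
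&+2R\int_0^1|\tau'|\big(\B(\rho_t)+C\big)dt .
\end{split}
\end{equation}

\emph{Step 2: the entropy is integrable along the geodesic.} Let $\tau_1$ be the solution of $\tau_1''=-R|\tau_1'|-1$ which is symmetric about $t=1/2$ and vanishes at $0$ and $1$. Take $\tau=\kappa\tau_1$ with $\kappa>0$. By Theorem~\ref{thm:LMS} we can choose $\eta\le\kappa$ so small that
\[
\Act(\rho)\ge\UOT(P_\eta\mu_0,P_\eta\mu_1)\ge\UOT(\mu_0,\mu_1)-\kappa .
\]
We integrate by parts in \eqref{key} and divide by $\kappa$. The terms $R|\tau_1'|\B(\rho_t)$ cancel, leaving
\[
\int_0^1\B(\rho_t)\,dt\le C\big(1+\B(\mu_0)+\B(\mu_1)\big).
\]
Letting $\kappa\to0$, lower semicontinuity and Fatou's lemma give $\int_0^1\B(\mu_t)dt<\infty$.

\emph{Step 3: the competitor.} By \eqref{GN} there is $c>0$ with $|\partial\F|^2\le c^2(1+\Fi)$ along all the curves of Step~1. Let $\kappa:=cT$ and $\tau(t):=\kappa\min\{t,\delta,1-t\}$ with $0<\delta<1/2$. After rescaling time to $[0,T]$, formula \eqref{I-intro} bounds the rate function of $\rho$ by
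\[
\frac{\F(\mu_0)+\F(\mu_1)}2+\frac1{4T}\Big(\Act(\rho)+\kappa^2\int_0^1\Fi(\rho_t)\,dt+\kappa^2\Big).
\]
On $J_\delta:=[0,\delta]\cup[1-\delta,1]$ the Fisher information is controlled by \eqref{key}. On $[\delta,1-\delta]$ we use that $\Fi$ decreases along the heat flow and is the dissipation of $\B$, so that
\[
\kappa\delta\,\Fi(\rho_t)\le\B(\mu_t)-\B(P_{\kappa\delta}\mu_t).
\]
We now let $\eta\to0$ and use the lower semicontinuity of $\I$. This shows that the difference between the two sides of \eqref{JKO} is at most $c/4$ times
\begin{align*}
&2\big(\B(\mu_0)-\B(P_{\kappa\delta}\mu_\delta)+\B(\mu_1)-\B(P_{\kappa\delta}\mu_{1-\delta})\big)+2R\int_{J_\delta}\big(\B(\mu_t)+C\big)dt\\
&\qquad+\frac1\delta\int_0^1\big(\B(\mu_t)-\B(P_{\kappa\delta}\mu_t)\big)dt+\kappa .
\end{align*}
As $T\to0$, the second line tends to zero by Step~2 and dominated convergence. Letting then $\delta\to0$, the first line has nonpositive upper limit, by Step~2 and the lower semicontinuity of $\B$.
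\end{proof}

\subsection{Comparison of the two regularisations}
Write $H[\rho]:=\int_X\rho\log\rho\,dx$. Theorem~\ref{thm:JKO} with $\gamma=e^{-1}\delta_1$ and $T=\e/2$ gives the following.

\begin{cor}\label{cor:rate}
If $\mu_0,\mu_1$ have full support and finite entropy, then
\[
\UOT^{\rm D}_{Y,\e}(\mu_0,\mu_1)=\UOT(\mu_0,\mu_1)+\e\big(H[\mu_1]-H[\mu_0]\big)+o(\e).
\]
\end{cor}

\begin{remark}[The conjectured rate]
The error is thus exactly of order $\e$ whenever the two entropies differ. It becomes $o(\e)$ once the explicit endpoint term is subtracted. Now take constant densities $c_0,c_1>0$ with $c_0\log c_0\ne c_1\log c_1$. Under \eqref{CE-X} the total mass $m(t)$ obeys $\dot m^2\le m\int r^2\rho$, and a spatially constant curve attains the resulting lower bound on the action. Hence, for all $\e$,
\[
\UOT^{\rm D}_{X,\e}(c_0,c_1)=4\ell^d(\sqrt{c_1}-\sqrt{c_0})^2=\UOT(c_0,c_1).
\]
So the conjecture of \cite[Section 5]{BD23}, that $\UOT^{\rm D}_{Y,\e}$ converges more rapidly than $\UOT^{\rm D}_{X,\e}$, is false in general.
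\end{remark}

\begin{remark}[Detailed balance]
No stationary reversible system has a rate function $\mathcal S(\rho_0)+\mathcal J(\rho)$ in which $\mathcal J$ is a positive multiple of the action associated with \eqref{CE-X} and $\mathcal S$ is finite on smooth positive densities. Indeed, $\mathcal J$ would then take the same value on a loop and on its reversal. Up to a constant factor, the difference of these two values is
\[
\oint\int_Xq\,\Delta\rho\,dx\,dt,\qquad\text{where }\ \rho q-\div(\rho\nabla q)=\partial_t\rho .
\]
This integral does not depend on the parametrisation. Start from a nonconstant smooth positive density and follow the heat flow for some time. This contributes $c=\iint\rho(|\nabla q|^2+q^2)>0$. Then scale the density up by a factor $2$, retrace the doubled heat flow backwards, and scale down again. The scalings contribute nothing, since $q$ is constant in space along them, and the return contributes $-2c$. The total is $-c\ne0$. The lack of time symmetry in \eqref{CE-X} was already pointed out in \cite{BL21}.
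\end{remark}

\section{Outlook}

\subsection*{The full cone}
If the masses range over $(0,\infty)$ and $\gamma$ has an exponential tail, then $F$ grows only linearly and singular measures have finite entropy. Both Lemma~\ref{lem:static} and Lemma~\ref{lem:chain} use the bounds on the masses, and we do not know the rate function in that case.

\subsection*{Binary collisions}
Besides reversibility and locality, the proof uses that collisions conserve mass and relax quickly to equilibrium at fixed mass. It is natural to ask whether Theorem~\ref{thm:main} still holds for reversible coagulation and fragmentation with a bounded number of neighbours.

\appendix
\section{Proof of Lemma~\ref{lem:ens}}\label{app}

Constants may depend on $J$ but not on $N$. Fix $\rho\in J$. Choose $z\in\R$ so that $\tilde\gamma(s):=e^{zs}\gamma_N(s)$ satisfies $\int s\tilde\gamma\,ds=\rho$. Since $\gamma_N\,ds\to\gamma$ and $\gamma(\{a,b\})=0$, we have, uniformly in $\rho\in J$,
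\begin{equation}\label{means}
z\to F'(\rho),\qquad\int\tilde\gamma\,ds\to p(\rho),\qquad\int\beta_N\tilde\gamma\,ds=-z\int s\,\xi_{1/k}\,\tilde\gamma\,ds\to-f(\rho).
\end{equation}
By \eqref{scales} we also have $e^{-Ck}\le\tilde\gamma\le e^{Ck}$ on $[a,b]$.

Under $\pi$ the masses in $Q$ form a Poisson process with intensity $K\gamma_N$. Changing the intensity to $K\tilde\gamma$ multiplies its law by a function of $M=M_Q$, so the conditional law given $M$ is unchanged. We work with the new intensity and write $B=B_Q$.

\emph{Step 1.} We show that the density $q$ of $M$ on $(0,\infty)$ satisfies
\begin{equation}\label{q}
q\ge e^{-Ck\sqrt K}\quad\text{a.e.\ on }W:=[K\rho-\sqrt K,K\rho+\sqrt K].
\end{equation}
Let $\bar s:=(a+b)/2$, $l:=(b-a)/4$, $j:=\lceil C_0\sqrt K\rceil$ and $K':=j\bar s/\rho$. For large $N$ we can write $M=M'+M''$, where the two terms are the masses of independent Poisson processes with intensities $K'\tilde\gamma$ and $(K-K')\tilde\gamma$.

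A sum of $j$ independent uniform variables on $[a,b]$ has a symmetric unimodal density. It lies in $[j(\bar s+l),j(\bar s+2l)]$ with probability at least $4^{-j}$. So its density is at least $4^{-j}/(jl)$ on $W':=[j(\bar s-l),j(\bar s+l)]$. Keeping only the event that the first process has exactly $j$ points, we see that the density of $M'$ on $W'$ is at least
\[
e^{-CK'}\frac{(K')^j}{j!}e^{-Ckj}\ge e^{-Ck\sqrt K}.
\]
The variable $M''$ has mean $K\rho-j\bar s$ and variance at most $b\rho K$. If $C_0$ is large, Chebyshev's inequality shows that $W-M''\subset W'$ with probability at least $1/2$. This proves \eqref{q}.

\emph{Step 2.} As $|\beta|\le Ck$, we have $\log\Eb e^{\theta(B-\Eb B)}\le CKk^2\theta^2$ for $|\theta|\le1/k$. Hence, for fixed $\eta\in(0,1)$,
\[
\Pb(|B-\Eb B|>\eta K)\le2e^{-c\eta^2K/k^2}.
\]
For large $N$ we have $|\beta|\le\eta K$. For a Borel set $E\subset W$, the Mecke formula then gives
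\begin{align*}
\Eb\big[M\one_{\{M\in E,\ |B-\Eb B|>2\eta K\}}\big]&=K\int_a^bs\tilde\gamma(s)\,\Pb\big(M+s\in E,\ |B+\beta(s)-\Eb B|>2\eta K\big)ds\\
&\le Kbe^{Ck}|E|\,\Pb(|B-\Eb B|>\eta K).
\end{align*}
Together with \eqref{q} this yields, for a.e.\ $m\in W$,
\[
\Pb\big(|B-\Eb B|>2\eta K\mid M=m\big)\le\exp\big(Ck\sqrt K-c\eta^2K/k^2\big).
\]
The right-hand side is $o(1/k)$, because $k^6/K\to0$ and $k\to\infty$. On $\{M\in W\}$ we have $|B-\Eb B|\le CkK$, and \eqref{means} gives $\Eb B=K\bar\beta(M/K)+o(K)$ there. Therefore
\[
\Pi_Q|B-K\bar\beta(M/K)|\le(2\eta+o(1))K\quad\text{a.e.\ on }\{M\in W\},
\]
uniformly in $\rho\in J$. For each $N$, finitely many windows $W$ cover $KJ$. Since $\eta$ was arbitrary, the lemma follows. \qed

\end{document}
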